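# How many raw observations is a locally private sample worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations from an unknown density on $[0,1]$ can be simulated, within a fixed total variation error, from $n$ observations privatised at level $\alpha\le1$. Put $N=n\alpha^2$. For $\beta$-Hölder densities bounded from above and below, we determine the error of the best simulation up to constants, for every size of the simulated sample. The largest feasible size is of order $N^{2\beta/(2\beta+1)}$ if $\beta\ge1/2$ and $(N\log N)^\beta$ if $\beta<1/2$. On Besov classes $B^\beta_{p,\infty}$ of such densities, with $\beta<1$, the logarithmic gain occurs exactly when $\beta<1/2$ and $p>2$. On the Hölder classes with $\beta>1/4$, drawing independent points from an estimator only achieves the order $N^{4\beta/(4\beta+3)}$. Our mechanisms are non-interactive, and the converse bounds allow arbitrary interaction.

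## 1. Introduction

Let $X_1,\dots,X_n$ be independent variables with density $f$ on $[0,1]$. The statistician only sees the output $Y$ of a privacy mechanism. By this we mean that, given $X_i=x_i$ for all $i$, the variable $Y$ has a density $y\mapsto\prod_{i=1}^nq_i(y,x_i)$ with respect to a fixed measure, where
$$0<q_i(y,x)\le e^\alpha q_i(y,x')\qquad\text{for all }i,y,x,x'.\tag{1}$$
This covers local $\alpha$-differential privacy without interaction, and also with sequential or full interaction, see [DR19]. We assume throughout that $\alpha\in(0,1]$ and $N=n\alpha^2\ge1$.

Sart [Sar23] studied the estimation of $f$ for the Hellinger loss $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. He noticed that, up to logarithms, his risk bound is the one that $\sqrt N$ raw observations would give, and that it improves when $f$ is bounded from below. We ask whether such an exchange of private for raw observations can be carried out literally.

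A *sampler* is a randomised function of $Y$ with values in $[0,1]^m$. Let $\widetilde P_f$ be the law of its output, and $P_f^m$ the law of $m$ raw observations. For a class $\mathcal F$ of densities, we set
$$\Delta_m(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\widetilde P_f,P_f^m\big),$$
where the infimum runs over mechanisms and samplers. This is Le Cam's deficiency [LC64], optimised over the mechanism. We fix a tolerance $\eta\in(0,1/4]$ and define
$$m^\star(\mathcal F)=\sup\{m:\Delta_m(\mathcal F)\le\eta\}.$$
Every procedure designed for $m^\star$ raw observations can then be run on private data, and its risk for any loss with values in $[0,1]$ changes by essentially at most $\eta$.

The usual way to produce synthetic data is to draw independent points from a density estimator $\hat f$, as in [WZ10]. The error is then at most
$$\big(2m\,\mathbb E h^2(f,\hat f)\big)^{1/2}.\tag{2}$$
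Hence $m^\star$ is at least of the order of the inverse of the minimax Hellinger risk. For $\beta$-Hölder densities bounded from above and below, this gives $N^{\beta/(\beta+1)}$, see [DJW18, BDKS20, Sar23].

Several neighbouring problems have been studied. Private sampling with a trusted curator was introduced in [RSSS21] and extended to several outputs in [CN24], where it is asked what can be gained by correlating the outputs. In the local sampling problem of [HBCN20, Aso26], a single user holds the whole distribution, and [Aso26] examines the role of dependence in that model. Sample amplification [AGH+22] concerns the deficiency between raw samples of different sizes. In our problem each user holds one observation, and no trusted party sees the raw sample.

For the Hölder classes just mentioned, we prove that for all $m\ge1$,
$$\Delta_m\asymp\min\{1,\sqrt m\,J^{-\beta}\},\qquad J=\begin{cases}N/m&\text{if }m\ge\sqrt N,\\ \sqrt{N\log(e\sqrt N/m)}&\text{if }m<\sqrt N.\end{cases}\tag{3}$$
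Thus $m^\star\asymp N^{2\beta/(2\beta+1)}$ when $\beta\ge1/2$, and $m^\star\asymp(N\log N)^\beta$ when $\beta<1/2$. Both exceed the bound given by (2) by a power of $N$. The logarithm works in favour of the statistician. For $\beta>1/4$, we also show that the best sampler drawing independent points from an estimator reaches exactly the order $N^{4\beta/(4\beta+3)}$.

We then consider Besov classes of [Sar23], with $\beta<1$. Without a lower bound on $f$, inequality (2) is optimal up to logarithms in the range of parameters treated there. For densities bounded from above and below, we find the exact order of $m^\star$ for every $p>0$. The elbow $\beta=2/p-1$ of the Hellinger rates turns out to be the point beyond which (2) loses a power of $N$.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $\eta$ and on the parameters of the class, but not on $n$, $m$, $\alpha$ or $f$. Section 2 describes the mechanism and the sampler. The rates are stated in Section 3, and the proofs are in Section 4.

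## 2. Privacy mechanism and simulation procedure

We use rejection sampling. As in a Bernoulli factory [KO94], a proposal $x$ can be accepted with the right probability without knowing $f(x)$: a bounded, non-negative and unbiased estimate suffices. We build a nearly unbiased one scale by scale, in the spirit of multilevel Monte Carlo [Gil08]. Two further devices make it optimal. Proposals falling in different intervals share the same users. Moreover, when $m<\sqrt N$, we lower the acceptance rate in order to exploit scales at which the noise exceeds the density itself.

### 2.1. Partitions and parameters

Fix an integer $r\ge1$, and let $\mathcal P_j$ be the regular partition of $[0,1]$ into $2^j$ intervals. For an interval $I$ and $0\le k<r$, let $\varphi_{I,k}$ be the Legendre polynomial of degree $k$ transported to $I$ and extended by zero, so that $|\varphi_{I,k}|\le1$. For $j\ge1$, put
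$$\Pi_j(x,z)=2^j\sum_{I\in\mathcal P_j}\sum_{k<r}(2k+1)\varphi_{I,k}(x)\varphi_{I,k}(z),\qquad f_j(x)=\int\Pi_j(x,z)f(z)\,dz.$$
Then $f_j$ is the orthogonal projection of $f$ on the piecewise polynomials of degree less than $r$. By convention, $\Pi_0=1$ and $f_0=1$.

**Assumption A.** There are $0<\varepsilon\le1\le B$, $R>0$, $s\in(0,r]$ and $j_0\ge1$ such that for all $j\ge j_0$,
$$\varepsilon\le f\le B,\qquad\varepsilon\le f_j\le B,\qquad\|f-f_j\|_2\le R2^{-js}.$$

We choose a number $\Lambda$ with
$$e\le\Lambda\le\Lambda_{\max}=e\max\{1,\sqrt N/m\}^{1/8}.$$
Our constants will not depend on $\Lambda$. We set
$$J_0=\frac N{\max\{m,\sqrt N\}},\qquad J_\Lambda=J_0\sqrt{\log\Lambda}.$$
Let $L$ be the largest integer with $2^L\le c_0J_\Lambda$, where $c_0\le1$ is a small constant. Let $\ell<L$ be the largest integer with $2^{L-\ell}\ge\log\Lambda$.

The *stages* are $j_0,j_0+1,\dots,\ell$ and $L$. We denote by $j^-$ the stage preceding $j$, with $j_0^-=0$. We put $d_j=f_j-f_{j^-}$, so that $f_L=1+\sum_jd_j$. Let
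$$a=\tanh\frac\alpha{4r},\qquad A_j=\frac{2r^22^j}a,\qquad\gamma=\frac12-\frac1{16r+4},\qquad M=\lceil8B\Lambda(m+L^2)\rceil.$$
Stage $j$ uses $w_j$ batches of $b_j$ users, where
$$b_j=\Big\lceil\big(16A_j(L-j)^3/\varepsilon\big)^2\Big\rceil\quad(j\le\ell),\qquad b_L=\Big\lceil\frac{32A_L^2}{\varepsilon^2\log\Lambda}\Big\rceil,$$
$$w_j=M\quad(j\le\gamma L),\qquad w_j=\lceil8BM2^{-j}\rceil+(L-j)^2\quad(\gamma L<j\le\ell),\qquad w_L=1.$$

### 2.2. Privacy mechanism

We use coordinatewise randomised response, as in [EPK14, DJW18]. A user holding $X$ draws a stage $j$, independently of $X$, with probability proportional to $w_jb_j$. The user publishes $j$ and signs $\xi_{I,k}\in\{-1,1\}$ for $I\in\mathcal P_j\cup\mathcal P_{j^-}$ and $k<r$. Given $X$, these signs are independent with means $a\varphi_{I,k}(X)$.

**Proposition 1.** *This mechanism is non-interactive, is the same for all users, and satisfies (1).*

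### 2.3. Simulation procedure

We form the batches from the users who chose each stage. If some stage has too few users, the output is arbitrary.

Consider a point $x$ and a user of stage $j$. We can write
$$\Pi_j(x,\cdot)-\Pi_{j^-}(x,\cdot)=\sum\lambda_{I,k}\varphi_{I,k},\qquad\sum|\lambda_{I,k}|\le aA_j,$$
using only intervals that contain $x$. With probability $|\lambda_{I,k}|/(aA_j)$ we select the sign $\operatorname{sign}(\lambda_{I,k})\xi_{I,k}$, and with the remaining probability we draw a fair sign. We call the result the user's *answer at $x$*. Its mean is $d_j(x)/A_j$.

Draw independent uniform proposals $x_1,\dots,x_M$. At a stage $j\le\gamma L$, proposal $x_i$ takes its answers from batch number $i$. At a stage $j>\gamma L$, it uses the batch whose number is
$$\#\{i'\le i:\ x_{i'}\text{ and }x_i\text{ lie in the same interval of }\mathcal P_{j^-}\}.$$
If this number exceeds $w_j$, we say that the proposal *overflows* at stage $j$, and we use independent fair signs instead.

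Each proposal thus receives signs $S_{j,1},\dots,S_{j,b_j}$ at every stage. With $\kappa=\varepsilon/4$, define
$$Z_j=\frac{A_j}{b_j}\sum_{k=1}^{b_j}S_{j,k}\quad(j\le\ell),\qquad H=\prod_{k=1}^{b_L}\Big(1+\frac{A_LS_{L,k}}{\kappa b_L}\Big).$$
Let $Z_j^0$ and $H^0$ be the same quantities computed from fair signs. Their laws are known. Let $\chi_u$ be the projection of $\mathbb R$ on the interval
$$\big[-(u-\varepsilon/2)_+,\ (B+\varepsilon/2-u)_+\big].$$
Starting from $U_0=1$, we set for $j=j_0,\dots,\ell$,
$$U_j=\Big(u+\chi_u(Z_j)-\mathbb E\chi_u(Z_j^0)\Big)\Big|_{u=U_{j^-}},$$
and finally
$$U=U_\ell+\kappa\big(\min\{H,\Lambda\}-\mathbb E\min\{H^0,\Lambda\}\big).$$
The proposal is accepted with probability $U/(4B\Lambda)$. We output the first $m$ accepted proposals, or arbitrary points if fewer are accepted.

### 2.4. A non-asymptotic bound

**Theorem 2.** *There are constants $c_0$ and $C$ such that, if $J_\Lambda\ge C$, the procedure is well defined and every density satisfying Assumption A obeys*
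$$\mathrm{TV}\big(\widetilde P_f,P_f^m\big)\le C\sqrt m\,\Big(J_\Lambda^{-s}+\|f_L-f_\ell\|_4^2\Big).$$

Both terms are approximation errors. The privacy noise limits the resolution $J_\Lambda$, but contributes no variance term. The construction does not use $s$ or $R$.

## 3. Minimax rates

### 3.1. Hölder and Besov classes

Let $\beta\in(0,1)$ and $p\in(0,\infty]$. Following [Sar23], $\mathcal B^\beta_{p,\infty}(R)$ is the set of densities in $\mathbb L^p$ such that
$$\|f(\cdot+t)-f\|_{\mathbb L^p([0,1-t])}\le Rt^\beta\qquad\text{for all }t\in(0,1).$$
The class $\mathcal{SB}^\beta_{p,\infty}(R)$ is obtained by putting this condition on $\sqrt f$. For $\varepsilon\in(0,1)$, we let
$$\mathcal F^\beta_{p,\infty}(R,\varepsilon)=\{f\in\mathcal B^\beta_{p,\infty}(R):\varepsilon\le f\le2\}.$$
For any $\beta>0$ and $r=\lceil\beta\rceil$, the Hölder class $\mathcal H^\beta(R,\varepsilon)$ consists of the densities with $\varepsilon\le f\le2$ and
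$$|f^{(r-1)}(x)-f^{(r-1)}(y)|\le R|x-y|^{\beta-r+1}.$$

### 3.2. Rates over Besov classes

When the density may vanish, nothing substantial can be gained over (2).

**Proposition 3.** *Let $R\ge16$, let $\alpha$ be fixed and let $n$ be large enough. If $(1/p-1)_+<\beta<1$, then*
$$(N/\log^4n)^{\frac\beta{2\beta+2}}\lesssim m^\star\big(\mathcal B^\beta_{p,\infty}(R)\big)\lesssim N^{\frac\beta{2\beta+2}}.$$
*If $(1/p-1/2)_+<\beta<1$, the same holds for $\mathcal{SB}^\beta_{p,\infty}(R)$ with the exponent $\beta/(2\beta+1)$.*

### 3.3. Rates under a lower bound condition

Our main result is the following.

**Theorem 4.** *Let $\beta,R>0$, $\varepsilon\in(0,1)$, and let $J$ be defined by (3). For all $N\ge1$ and $m\ge1$,*
$$\Delta_m\big(\mathcal H^\beta(R,\varepsilon)\big)\asymp\min\{1,\sqrt m\,J^{-\beta}\}.$$
*Moreover, for $N$ large enough,*
$$m^\star\big(\mathcal H^\beta(R,\varepsilon)\big)\asymp\begin{cases}N^{2\beta/(2\beta+1)}&\text{if }\beta\ge1/2,\\(N\log N)^\beta&\text{if }\beta<1/2.\end{cases}$$

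These orders are attained without interaction. In particular, a single observation can be simulated with an error of order $(N\log N)^{-\beta/2}$, and not better.

The private sample is worth $\sqrt N$ raw observations precisely when $\beta=1/2$. This is also the threshold for the equivalence of density estimation and Gaussian white noise [Nus96, BZ98]. Above it, the intervals at the critical resolution contain many simulated points. Below it, most of them are empty.

For Besov classes, we set
$$s=\begin{cases}\beta&\text{if }p>2,\\\beta p/2&\text{if }p\le2\text{ and }\beta\le1/p,\\\beta+1/2-1/p&\text{if }p\le2\text{ and }\beta>1/p.\end{cases}$$

**Theorem 5.** *Let $\beta,\varepsilon\in(0,1)$, $R>0$ and $p\in(0,\infty]$. For $N$ large enough,*
$$m^\star\big(\mathcal F^\beta_{p,\infty}(R,\varepsilon)\big)\asymp\begin{cases}N^{2s/(2s+1)}&\text{if }s\ge1/2,\\N^s&\text{if }s<1/2\text{ and }p\le2,\\(N\log N)^s&\text{if }s<1/2\text{ and }p>2.\end{cases}$$

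For $\beta>(1/p-1)_+$, the minimax Hellinger risk on this class is $N^{-\psi}$ up to logarithms [Sar23]. Here $\psi=\beta/(\beta+1)$ if $\beta>2/p-1$, and $\psi=\beta p/2$ otherwise. Our exponent $\min\{s,2s/(2s+1)\}$ equals $\psi$ when $\beta\le2/p-1$, and is strictly larger when $\beta>2/p-1$.

### 3.4. About sampling from an estimator

Define $m^\circ$ like $m^\star$, but allow only samplers that build a probability measure $\widehat P$ from $Y$, possibly with randomisation, and then draw $m$ independent points from it.

**Theorem 6.** *Let $\beta>1/4$, $R>0$ and $\varepsilon\in(0,1)$. For $N$ large enough,*
$$m^\circ\big(\mathcal H^\beta(R,\varepsilon)\big)\asymp N^{4\beta/(4\beta+3)}.$$

For every $\beta>1/4$, such samplers therefore lose a power of $N$. When $\beta\ge1/2$, the Hellinger bound (2), the best use of an estimator and the best sampler give, respectively,
$$N^{\frac{4\beta}{4\beta+4}},\qquad N^{\frac{4\beta}{4\beta+3}},\qquad N^{\frac{4\beta}{4\beta+2}}.$$

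## 4. Proofs

### 4.1. Proof of Proposition 1

Given the stage and $X=x$, the signs have density $\prod(1+a\varphi_{I,k}(x)\xi_{I,k})$ with respect to the uniform law. At most $2r$ factors differ from $1$. The ratio of two such densities is therefore at most $((1+a)/(1-a))^{2r}=e^\alpha$. ∎

### 4.2. Proof of Theorem 2

We first study one proposal $x$. In the next lemma and its proof, $f_j$ and $d_j$ are evaluated at $x$.

**Lemma 1.** *We always have $\varepsilon/8\le U\le2B\Lambda$. Let $O$ be a set of stages. Suppose that all the signs $S_{j,k}$ are independent, with mean $0$ if $j\in O$ and $d_j/A_j$ otherwise. Then*
$$|\mathbb EU-f_L|\lesssim\sum_{j=j_0}^\ell|d_j|\Big(e^{-(L-j)^2/2}+\mathbf 1_{O\cap[j_0,j]\ne\emptyset}\Big)+|d_L|\Big(\Lambda^{-1/2}+\mathbf 1_{L\in O}\Big)+d_L^2.$$

*Proof.* Put $\tau_j=A_j/\sqrt{b_j}$ and $v_j=A_j/b_j\le\tau_j$. Then
$$\tau_j\le\frac\varepsilon{16(L-j)^3}\quad(j\le\ell),\qquad\tau_L^2\le\frac{\kappa^2}2\log\Lambda.$$
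Since $A_L\ge\log\Lambda$, we have $v_L=\tau_L^2/A_L\le\kappa$, and hence $H\ge0$.

Let $\mathcal I=[\varepsilon/2,B+\varepsilon/2]$. The point $u+\chi_u(z)$ is never farther from $\mathcal I$ than $u$, and $|\mathbb E\chi_u(Z^0_j)|\le\tau_j$. So $U_\ell$ is within $\sum_{j\le\ell}\tau_j\le\varepsilon/8$ of $\mathcal I$. As $\mathbb EH^0=1$, the difference $U-U_\ell$ lies in $[-\kappa,\kappa\Lambda]$. The first claim follows.

*Stages $j\le\ell$.* Let $Z^t$ be $v_j$ times a sum of $b_j$ independent signs of mean $t/A_j$, and let $Z'$ be the same sum without its last term. The function $F_u(t)=\mathbb E\chi_u(Z^t)$ satisfies
$$F_u'(t)=\mathbb E\,\frac{\chi_u(Z'+v_j)-\chi_u(Z'-v_j)}{2v_j}\in[0,1].\tag{4}$$
Given $U_{j^-}=u$, the increment $U_j-U_{j^-}$ has mean $F_u(d_j)-F_u(0)$ if $j\notin O$, and mean $0$ otherwise. In both cases this mean is within $|d_j|$ of $d_j$.

Suppose now that $O\cap[j_0,j]=\emptyset$. By Hoeffding's inequality, outside an event of probability $\lesssim e^{-(L-j)^2/2}$, we have $|Z_i-d_i|\le(L-i)\tau_i$ at all stages $i<j$. An induction then shows that none of these $Z_i$ is changed by the projection, and that
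$$|U_{j^-}-f_{j^-}|\le\sum_{i<j}(L-i+1)\tau_i\le\varepsilon/4.$$
Take $u$ with $|u-f_{j^-}|\le\varepsilon/4$, and $t$ between $0$ and $d_j$, so that $f_{j^-}+t\in[\varepsilon,B]$. If $|Z^t-t|\le(L-j)\tau_j$, both points $u+Z'\pm v_j$ belong to $\mathcal I$, and the quotient in (4) equals $1$. Hence $F_u'(t)\ge1-2e^{-(L-j)^2/2}$, and
$$|\mathbb E(U_j-U_{j^-})-d_j|\lesssim|d_j|e^{-(L-j)^2/2}.$$

*Stage $L$.* If $L\in O$, then $\mathbb E(U-U_\ell)=0$. Otherwise, define $H^t$ and $H'$ in the same way as $Z^t$ and $Z'$, and put $F(t)=\mathbb E(H^t-\Lambda)_+$. Then
$$\mathbb E(U-U_\ell)=\kappa\Big[\Big(1+\frac{d_L}{\kappa b_L}\Big)^{b_L}-1\Big]-\kappa\big[F(d_L)-F(0)\big].$$
The first term is $d_L+O(d_L^2)$, because $|d_L|\le B$. Differentiating as in (4), we get for $|t|\le B$,
$$0\le\kappa F'(t)\le\mathbb E\big[H'\mathbf 1_{2H'\ge\Lambda}\big]\le\frac2\Lambda\mathbb EH'^2\le\frac2\Lambda\exp\Big(\frac{\tau_L^2}{\kappa^2}+\frac{2B}\kappa\Big)\lesssim\Lambda^{-1/2}.$$
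Summing over the stages proves the lemma. ∎

**Step 1: there are enough users.** When $J_\Lambda$ is large, so are $J_0$, $N$ and $L$. We have $L\lesssim\log N$ and $\Lambda\le eJ_0^{1/8}\le eN^{1/16}$. Consequently,
$$\Lambda\lesssim2^{L/8},\qquad\log\Lambda\le2^{L-\ell}\le2\log\Lambda,\qquad M\lesssim\max\{m,\sqrt N\}.\tag{5}$$
In particular $L-\ell=O(\log L)$. We may thus assume that $j_0\le\gamma L\le\ell$ and $4^{\gamma L}L^6\le2^\ell$. We shall also need
$$\min\{1,M2^{-\ell}\}\lesssim1/\Lambda.\tag{6}$$
This is clear if $m\ge\sqrt N$, since then $\Lambda=e$. Otherwise it follows from $2^\ell\gtrsim\sqrt{N/\log\Lambda}$ and $(m+L^2)/\sqrt N\lesssim\Lambda^{-4}$.

Since $a\asymp\alpha$ and $2^\ell(L-\ell)^6\lesssim c_0J_0$,
$$\alpha^2\sum_jw_jb_j\lesssim M2^\ell(L-\ell)^6+4^\ell(L-\ell)^8+\frac{4^L}{\log\Lambda}\lesssim c_0(MJ_0+J_0^2)\lesssim c_0N.$$
The constants in this display do not depend on $c_0$. We fix $c_0$ so that $\sum_jw_jb_j\le n/2$.

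The number of users of stage $j$ is then binomial with mean at least $2w_jb_j\gtrsim L^2$. By Chernoff's bound, some stage lacks users with probability at most $Le^{-cL^2}\lesssim2^{-sL}$. From now on we condition on a choice of stages for which this does not happen.

**Step 2: sharing users is harmless.** Condition on the proposals. At the stages $j\le\gamma L$, each user answers at most once. Consider a user of a stage $j>\gamma L$, who answers at the points $(x_i)_{i\in E}$. These points lie in distinct intervals of $\mathcal P_{j^-}$. Given the user's observation, the answers are therefore independent, and at most one has a non-zero mean. Their joint density with respect to the uniform law on $\{-1,1\}^E$ is thus
$$z\mapsto1+\sum_{i\in E}\theta_iz_i,\qquad\theta_i=d_j(x_i)/A_j.$$
Moreover $\sum|\theta_i|\le a\le1/2$, because the kernels $\Pi_j(x_i,\cdot)-\Pi_{j^-}(x_i,\cdot)$ have disjoint supports and are bounded by $aA_j$.

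Put $y=\sum\theta_i^2$. The Kullback–Leibler divergence of the product density $\prod(1+\theta_iz_i)$ with respect to this law is at most the $\chi^2$ divergence, and hence at most
$$2\sum_{E'\subset E,\ |E'|\ge2}\ \prod_{i\in E'}\theta_i^2\le2(e^y-1-y)\le2y^2.$$
For $x\in I\in\mathcal P_j$, we have $d_j(x)^2\le r^22^j\int_Id_j^2$. So $y\le r^22^jA_j^{-2}\|d_j\|_2^2$. We apply this bound to one factor of $y^2$, sum over the users, and average over the proposals. The total divergence is at most a constant times
$$\sum_{j>\gamma L}Mb_j2^jA_j^{-4}\|d_j\|_2^4\lesssim ML^62^{-\gamma L(1+4s)}\lesssim m2^{-2sL}.$$
The last inequality uses $\gamma(1+4s)\ge2s+1/4$ and $M\lesssim mL^22^{L/8}$.

By Pinsker's inequality, at a cost $\lesssim\sqrt m\,2^{-sL}$ in total variation, we may suppose that all the answers are independent given the proposals.

**Step 3: comparison with exact rejection sampling.** The acceptance indicators are now independent given the proposals. Their means have the form $(f(x_i)+D_i)/(4B\Lambda)$, where $D_i$ is a function of $x_1,\dots,x_i$. We compare this process with the exact one, in which $D_i$ is replaced by $0$. All expectations below refer to the exact process.

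Condition on the first $i-1$ indicators. Then $x_1,\dots,x_{i-1}$ are independent with densities at most $2B$, and $x_i$ is uniform and independent of them. Given also $x_i$, an overflow at a stage $\gamma L<j\le\ell$ has probability at most
$$\exp\big(4(e-1)BM2^{-j}-w_j\big)\le e^{-(L-j)^2}.$$
By (6), an overflow at stage $L$ has probability $\lesssim1/\Lambda$. Lemma 1, Minkowski's inequality and (5) show that the conditional $\mathbb L^2$ norm of $D_i$ is at most a constant times
$$2^{-sL}+\sum_{j\le\ell}2^{-sj}e^{-(L-j)^2/2}+2^{-s\ell}\Lambda^{-1/2}+\|d_L\|_4^2\ \lesssim\ D:=2^{-sL}+\|d_L\|_4^2.$$

Stop both processes at the $m$th acceptance, or at time $M$ if this comes first. The stopping time has mean at most $4B\Lambda m$. By Lemma 1, the acceptance probabilities of our sampler lie in $[\varepsilon/(32B\Lambda),1/2]$. The divergence between the two Bernoulli laws at step $i$ is therefore $\lesssim D_i^2/\Lambda$. By the chain rule, the divergence of the exact stopped process with respect to ours is $\lesssim mD^2$.

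Finally, the exact process has fewer than $m$ acceptances with probability at most $e^{-L^2/4}$. Outside this event, its output has law $P_f^m$. Pinsker's inequality and $2^L\asymp J_\Lambda$ complete the proof. ∎

### 4.3. Tools for the converse bounds

**Lemma 2.** *Let $f$ be a density, and let $g$ satisfy $\int g=0$ and $|g|\le f$. Put $\delta=\alpha\|g\|_1$. For $t\in\{-1,0,1\}$, let $p_t$ be the density of $Y$ when the observations have density $f+tg$. Then*
$$p_1p_{-1}\ge(1-n\delta^2)p_0^2.\tag{7}$$
*Moreover, $V=(p_1-p_{-1})/(p_1+p_{-1})$ satisfies $\mathbb E\exp(V^2/(Cn\delta^2))\le2$ under $p_1$ and under $p_{-1}$, for a universal $C$.*

*Proof.* Let $\delta_i(y)=\int q_i(y,\cdot)g\big/\int q_i(y,\cdot)f$. Then $p_{\pm1}=p_0\prod(1\pm\delta_i)$ and $|\delta_i|\le1$. By (1),
$$|\delta_i|\le(e^\alpha-1)\|g\|_1/2\le\delta.$$
This gives (7).

Since $|V|\le1$, it remains to treat the case $n\delta^2\le1/4$. We use Azuma's argument for multiplicative systems [Azu67]. By Fubini's theorem, $\prod_{i\in E}\delta_i$ has mean zero under $p_0$ for every non-empty $E$. By convexity,
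$$e^{\lambda\delta_i}\le\cosh(\lambda\delta)+\delta_i\sinh(\lambda\delta)/\delta.$$
Multiplying these inequalities, we see that $S=\sum\delta_i$ satisfies $\mathbb E_{p_0}e^{\lambda S}\le e^{\lambda^2n\delta^2/2}$ for all real $\lambda$.

As $p_{\pm1}/p_0\le e^{\pm S}$, these ratios have second moments at most $e^{1/2}$ under $p_0$. By Cauchy–Schwarz, $S$ has sub-Gaussian tails at scale $\sqrt n\delta$ under $p_{\pm1}$ too. We conclude with
$$|V|=\Big|\tanh\sum_i\operatorname{artanh}\delta_i\Big|\le|S|+n\delta^3\le|S|+\sqrt n\,\delta.\qquad∎$$

Fix a smooth function $g$, compactly supported in $(0,1)$, with $\int g=0$, $\int g^2=1$ and $g^2\le2$. For an integer $K\ge1$, a width $\omega\le1/K$ and $\rho\in(0,1/2]$, put
$$g_k(x)=g(x/\omega-k+1),\qquad f_\sigma=1+\rho\sum_{k=1}^K\sigma_kg_k,\qquad\sigma\in\{-1,1\}^K.\tag{8}$$
We draw $\sigma$ uniformly. We denote by $W$ the pair formed by $Y$ and the randomisation of the sampler.

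**Lemma 3.** *Let $\zeta=C\sqrt N\rho\omega$, for a suitable universal $C$. One can construct $\sigma'$, uniform on $\{-1,1\}^K$ and independent of $W$, with the following property. If $t$ is a function of $W$ with $\|t\|_1\le t_1$ and $\|t\|_2\le t_2$, then for all $z\ge0$,*
$$\mathbb E|\langle\sigma-\sigma',t\rangle|\le zt_1+t_2\sqrt{2K}\,\zeta e^{-z^2/(2\zeta^2)}.$$

*Proof.* Let $u_k=\mathbb E[\sigma_k\mid W,\sigma_1,\dots,\sigma_{k-1}]$. The conditional mean of $\sigma_k$ given $W$ and all the other coordinates is the variable $V$ of Lemma 2 for the perturbation $\rho g_k$. Jensen's inequality therefore gives $\mathbb Ee^{u_k^2/\zeta^2}\le2$. Hence
$$\mathbb E(|u_k|-z)_+^2\le\mathbb E(u_k^2-z^2)_+\le2\zeta^2e^{-z^2/\zeta^2}.$$

Generate $W$ first, and then independent uniform variables $\upsilon_1,\dots,\upsilon_K$ on $[0,1]$. Put successively $\sigma_k=1$ if $\upsilon_k\le(1+u_k)/2$, and $\sigma_k'=1$ if $\upsilon_k\le1/2$, these signs being $-1$ otherwise. Then $(W,\sigma)$ has the right law, and
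$$\mathbb E|\langle\sigma-\sigma',t\rangle|\le\sum_k\mathbb E|u_k||t_k|.$$
Write $|u_k|\le z+(|u_k|-z)_+$ and apply Cauchy–Schwarz. ∎

We now test a sample through its correlation with $\sigma$, a device familiar from tracing arguments [DSS+15].

**Lemma 4.** *There is a universal $c_1\in(0,1)$ with the following property. Consider the family (8), and put $v=mK\omega$ and $x=\rho\sqrt v$. Suppose that $v\ge1$, that $\omega\le c_1/J$, and that either $m\ge\sqrt N$ or $K\omega=1$. Then:*

1. *if $x\le1/20$, we have $\Delta_m(\{f_\sigma\})\ge x/50$;*
2. *if $x=20$ and $K\ge400$, we have $\Delta_m(\{f_\sigma\})\ge2/5$.*

*Proof.* For a sample of size $m$, let $T_k$ be the sum of $g_k$ over its points. Set
$$G=\langle\sigma,T\rangle,\qquad t=\frac T{\max\{5\sqrt v,\|T\|_2\}},$$
and let $\Phi$ be the projection of $\langle\sigma,t\rangle$ on $[-1,1]$. The worst total variation error of a sampler is at least half the difference between the means of $\Phi$ for a raw and a simulated sample.

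*Simulated sample.* With $\sigma'$ in place of $\sigma$, the mean of $\Phi$ would be zero by symmetry. So $|\mathbb E\Phi|\le\mathbb E|\langle\sigma-\sigma',t\rangle|$. If $m\ge\sqrt N$, Lemma 3 with $z=0$ gives
$$|\mathbb E\Phi|\lesssim x\sqrt{N\omega/m}\le x\sqrt{c_1}.$$
Otherwise $v=m$, $\|t\|_1\le\sqrt m$ and $K=\lambda J\ge m$ with $\lambda\ge1/c_1$. Taking $z=\zeta\sqrt{\log(K/m)}$ gives
$$|\mathbb E\Phi|\lesssim x\frac{\sqrt{N\log(eK/m)}}K\le x\frac{\sqrt{2+\log\lambda}}\lambda.$$
We choose $c_1$ so that $|\mathbb E\Phi|\le x/200$ in both cases.

*Raw sample, $x\le1/20$.* Let $\mathbb E_0$ refer to a uniform sample independent of $\sigma$. Then $\mathbb E_0\Phi=0$, $\mathbb E_0G^2=v$ and
$$\mathbb E_0\big[G^2\|T\|_2^2\big]=\mathbb E_0\|T\|_2^4\le\mathbb E_0G^4\le3v^2+2v\le5v^2.$$
The product $G\Phi$ is non-negative, and it equals $G^2/(5\sqrt v)$ when $G^2+\|T\|_2^2\le25v$. Therefore
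$$\mathbb E_0[G\Phi]\ge\mathbb E_0\Big[\frac{G^2}{5\sqrt v}\Big(1-\frac{G^2+\|T\|_2^2}{25v}\Big)\Big]\ge\frac{\sqrt v}{10}.$$
The likelihood ratio of $P_{f_\sigma}^m$ to the uniform law is $1+\rho G+Q$, where
$$\mathbb E_0Q^2=(1+x^2/m)^m-1-x^2\le x^4.$$
It follows that $\mathbb E\Phi\ge x/10-x^2\ge x/20$. This proves the first point.

*Raw sample, $x=20$.* Given $\sigma$, the variable $G$ has mean $20\sqrt v$ and variance at most $2v$. Hence
$$\mathbb P(G\ge10\sqrt v)\ge0.98.\tag{9}$$
Also $\mathbb E\|T\|_2^2\le2v+x^2v/K\le3v$, so $\|T\|_2\le10\sqrt v$ with probability at least $0.97$. Thus $\Phi=1$ with probability at least $0.95$, and $\mathbb E\Phi\ge0.9$. This proves the second point. ∎

The next lemma rules out the logarithmic gain when the relative size of the perturbations is of order one. It compares three values of each coordinate.

**Lemma 5.** *Fix $\rho\in(0,1/2]$. Let $\phi_0$ and $\phi_k,\phi_k'$, $1\le k\le K$, be non-negative functions that are positive on disjoint sets and whose sum is a density. Suppose that $\int\phi_k=\int\phi_k'=\omega\le1/(4\sqrt N)$ for $k\ge1$. Put*
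$$f_\sigma=\phi_0+\sum_{k=1}^K\big[(1+\rho\sigma_k)\phi_k+(1-\rho\sigma_k)\phi_k'\big],\qquad\sigma\in\{-1,0,1\}^K.$$
*If $K$ and $v=mK\omega$ exceed a constant depending only on $\rho$, then $\Delta_m(\{f_\sigma\})\ge1/2$.*

*Proof.* Draw $\sigma$ uniformly, and define
$$\lambda(\pm1)=\frac1{1\pm\rho},\qquad\lambda(0)=-2\sqrt{\frac{1-\rho^2/4}{1-\rho^2}}=-2-3\theta,$$
so that $\theta>0$. Fix all the coordinates but the $k$th, and apply (7) to the perturbation $\rho(\phi_k-\phi_k')$. We get $p_1p_{-1}\ge(1-\rho^2/4)p_0^2$. The arithmetic-geometric mean inequality then yields $\sum_t\lambda(t)p_t\ge0$. Consequently,
$$\mathbb E[\lambda(\sigma_k)\mid W,\sigma_1,\dots,\sigma_{k-1}]\ge0.\tag{10}$$

Let $T_k$ be the number of sample points in $\{\phi_k>0\}$, and let $G=\sum\lambda(\sigma_k)T_k$. For a raw sample, $\mathbb EG=-\theta v$, while $\operatorname{Var}G$ and $\mathbb E\|T\|_2^2$ are both $\lesssim v+v^2/K$. For a suitable $C$, and for large $K$ and $v$, the event
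$$\{G\le-\theta v/2,\ \|T\|_2^2\le C(v+v^2/K)\}$$
therefore has probability at least $3/4$.

For a simulated sample, $T$ is a function of $W$. Given $W$, inequality (10) shows that $G$ is bounded from below by a sum of martingale differences with variance $\lesssim\|T\|_2^2$. By Chebyshev's inequality, the same event has probability $\lesssim1/v+1/K$. This is at most $1/4$ for large $K$ and $v$. ∎

### 4.4. Proof of Proposition 3

Proposition 4 of [Sar23] provides, under our assumptions, a non-negative estimator based on a non-interactive mechanism with
$$\sup_f\mathbb Eh^2(f,\hat f)\lesssim\Big(\frac{\log^3n\,(\log\log n)^2}N\Big)^{\theta}.$$
Here $\theta=\beta/(2\beta+2)$ for the first class and $\theta=\beta/(2\beta+1)$ for the second. Normalising $\hat f$ into a density multiplies $h^2$ by at most $4$. The lower bounds on $m^\star$ then follow from (2).

Conversely, split $[0,1/2]$ into $2K$ intervals $I$ of length $u=1/(4K)$. Consider the tent functions $x\mapsto u^{\beta-1}\operatorname{dist}(x,\mathbb R\setminus I)$, and take $\rho=1/2$.

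For the first class, let the $\phi_k,\phi_k'$ be these tents, and let $\phi_0(x)=8(1-2K\omega)(x-1/2)_+$. Then $\omega=u^{1+\beta}/4$, and the Hölder constant of $f_\sigma$ is at most $16$. With $K=\lceil N^{1/(2\beta+2)}\rceil$, Lemma 5 gives $m^\star\lesssim1/(K\omega)\asymp N^{\beta/(2\beta+2)}$.

For the second class, use the squares of the tents and $\phi_0(x)=24(1-2K\omega)(x-1/2)_+^2$. Then $\omega=u^{1+2\beta}/12$, and the Hölder constant of $\sqrt{f_\sigma}$ is at most $16$. We conclude with $K=\lceil N^{1/(4\beta+2)}\rceil$. ∎

### 4.5. Proofs of Theorems 4 and 5

We record two consequences of Theorem 2. Both are trivial when $J_\Lambda<C$. First take $\Lambda=e$. Since $\|d_L\|_4^2\le B\|d_L\|_2$, any class satisfying Assumption A uniformly obeys
$$\Delta_m\lesssim\sqrt m\,J_0^{-s}.\tag{11}$$
Suppose in addition that
$$\|f-f_j\|_4^2\lesssim2^{-js'}\qquad\text{for some }s'>s.\tag{12}$$
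With $\Lambda=\Lambda_{\max}$, we have $J_\Lambda\asymp J$ and $2^\ell\gtrsim J/\log J$. Hence
$$\Delta_m\lesssim\sqrt m\,J^{-s}.\tag{13}$$

#### 4.5.1. Proof of Theorem 4

Take $r=\lceil\beta\rceil$. Taylor's formula and $\int|\Pi_j(x,z)|\,dz\le r^2$ give $\|f-f_j\|_\infty\lesssim2^{-j\beta}$. So Assumption A holds with $s=\beta$, the bounds $\varepsilon/2$ and $3$, and a fixed $j_0$. Condition (12) holds with $s'=2\beta$. This proves the upper bound on $\Delta_m$.

When $K\omega=1$, the family (8) lies in $\mathcal H^\beta(R,\varepsilon)$ as soon as $\rho\le cK^{-\beta}$. Choose
$$K=\lceil J/c_1\rceil,\qquad\rho=\min\{cK^{-\beta},1/(20\sqrt m)\}.$$
The first point of Lemma 4 gives the lower bound on $\Delta_m$.

Next choose $K=\max\{400,\lceil J/c_1\rceil\}$ and $\rho=20/\sqrt m$. The second point gives $\Delta_m\ge2/5>\eta$ whenever $m\ge C\max\{1,J\}^{2\beta}$. On the other hand, (13) gives $\Delta_m\le\eta$ whenever $m\le cJ^{2\beta}$.

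If $\beta\ge1/2$ and $m_0=N^{2\beta/(2\beta+1)}$, then $J^{2\beta}$ is non-increasing in $m$ and equals $m_0$ at $m=m_0$. Thus $m^\star\asymp m_0$. If $\beta<1/2$ and $m\asymp(N\log N)^\beta$, then $J^2\sim(1/2-\beta)N\log N$. Thus $m^\star\asymp(N\log N)^\beta$. ∎

#### 4.5.2. Proof of Theorem 5

Take $r=j_0=1$, so that $\varepsilon\le f_j\le2$. For $q\ge1$, Jensen's inequality gives
$$\|f-f_j\|_q^q\le2^{j+1}\int_0^{2^{-j}}\!\!\int_0^{1-t}|f(x+t)-f(x)|^q\,dx\,dt\lesssim2^{-j\beta\min\{p,q\}}.\tag{14}$$
We used Hölder's inequality if $q\le p$, and the bound $f\le2$ if $q>p$.

With $q=2$, this yields Assumption A in the first two cases of the definition of $s$. In the third case $p>1$, and (14) with $q=p$ gives
$$\|f_{j+1}-f_j\|_2\le2^{(j+1)(1/p-1/2)}\|f_{j+1}-f_j\|_p\lesssim2^{-js}.$$
Assumption A follows by summation. When $p>2$, inequality (14) with $q=4$ gives (12) with $s'=\beta\min\{p,4\}/2>\beta$. All the lower bounds on $m^\star$ now follow from (11) and (13).

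We turn to the upper bounds.

*Case $p>2$.* The class contains $\mathcal H^\beta(R,\varepsilon)$, so Theorem 4 applies.

*Case $p\le2$ and $\beta\ge1/p$.* Here $s=\beta+1/2-1/p\ge1/2$. Use (8) with
$$m=\lceil C_2N^{2s/(2s+1)}\rceil\ge\sqrt N,\qquad K=400,\qquad\omega=c_1m/N,\qquad\rho=(m\omega)^{-1/2}.$$
We have $K\omega\le1$ for large $N$. Both $\rho$ and the Besov semi-norm of $f_\sigma$ are at most a constant times
$$\rho\,\omega^{1/p-\beta}=(m\omega^{2s})^{-1/2}\le c_1^{-s}C_2^{-s-1/2}.$$
The family thus lies in the class when $C_2$ is large. Since $x=20$, Lemma 4 gives $\Delta_m\ge2/5$.

*Case $p\le2$ and $\beta<1/p$.* Use Lemma 5 with
$$\rho=(1-\varepsilon)/2,\qquad\omega=1/(4\sqrt N),\qquad K=\lfloor c\,\omega^{\beta p-1}\rfloor.$$
Let the $\phi_k,\phi_k'$ be the indicators of $2K$ adjacent intervals of length $\omega$, and let $\phi_0$ be the indicator of the remaining set. Then $\varepsilon\le f_\sigma\le2$ and
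$$\int_0^{1-t}|f_\sigma(x+t)-f_\sigma(x)|^p\,dx\lesssim K\min\{t,\omega\}\le c\,t^{\beta p}.$$
The family lies in the class when $c$ is small, and $K\to\infty$ with $N$. Hence $m^\star\lesssim1/(K\omega)\asymp N^{\beta p/2}$. ∎

### 4.6. Proof of Theorem 6

**Construction.** Take $r=\lceil\beta\rceil$, $K=2^j\asymp N^{2/(4\beta+3)}$ and $m=\lfloor c_2N^{4\beta/(4\beta+3)}\rfloor$, with $c_2$ small. For large $N$, we have $f_j\ge\varepsilon/2$. Every user publishes the signs $\xi_{I,k}$ of Section 2.2 for $I\in\mathcal P_j$ only. Denoting their averages by $\bar\xi_{I,k}$, we set
$$\tilde f=\frac Ka\sum_{I,k}(2k+1)\bar\xi_{I,k}\varphi_{I,k},\qquad\hat f=\tilde f+1-\int\tilde f.$$
By Hoeffding's inequality, the event $\Omega=\{\hat f\ge0\}$ fails with probability at most $2rKe^{-cN/K^2}$. This tends to zero because $\beta>1/4$. We draw the sample from $\hat f$ on $\Omega$, and from the uniform law otherwise.

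The error $D=\hat f-f_j$ is centred, integrates to zero, and lies in a space of dimension $rK$. Apply Hoeffding's lemma first to the signs given the observations, and then to the observations. This gives
$$\mathbb Ee^{\langle D,u\rangle}\le\exp(CK\|u\|_2^2/N)\qquad\text{for all }u\in\mathbb L^2.$$
Integrating over a Gaussian $u$ in that space, we obtain $\mathbb Ee^{\lambda\|D\|_2^2}\le\exp(C\lambda K^2/N)$ for $0\le\lambda\le cN/K$.

We use the classical second moment method for mixtures. Let $\hat f'=f_j+D'$ be an independent copy of $\hat f$, with associated event $\Omega'$. Let $\chi^2$ be the divergence, with respect to $P^m_{f_j}$, of the law of the output given $\Omega$. On $\Omega\cap\Omega'$, we have $0\le\int\hat f\hat f'/f_j=1+\int DD'/f_j$. Therefore
$$\mathbb P(\Omega)^2(1+\chi^2)=\mathbb E\Big[\Big(\int\frac{\hat f\hat f'}{f_j}\Big)^m\mathbf 1_{\Omega\cap\Omega'}\Big]\le\mathbb Ee^{m\int DD'/f_j}\le\mathbb Ee^{Cm^2K\|D'\|_2^2/N}\le e^{C'm^2K^3/N^2}.$$
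Now $m^2K^3/N^2\lesssim c_2^2$, and $\mathrm{TV}(P^m_{f_j},P^m_f)\lesssim\sqrt mK^{-\beta}\lesssim\sqrt{c_2}$. The total error is thus at most $\eta$ when $c_2$ is small and $N$ is large.

**Converse.** Suppose that $m$ is large and that drawing from $\widehat P$ has error at most $0.3$ on the class. Use the family (8) with
$$K=\lfloor cm^{1/(2\beta)}\rfloor,\qquad\omega=1/K,\qquad\rho=20/\sqrt m.$$
It lies in the class when $c$ is small. Put $\mu_k=\int g_k\,d\widehat P$. We apply two tests to the sample.

The first accepts when $G\ge10\sqrt m$, with $G$ as in Lemma 4. By the computation leading to (9), a raw sample passes with probability at least $0.98$. Given $\sigma$ and $\widehat P$, the simulated $G$ has mean $m\langle\sigma,\mu\rangle$ and variance at most $2m$. If $\langle\sigma,\mu\rangle<2/\sqrt m$, the simulated sample passes with probability at most $0.04$.

For the second test, map each point $x$ of the $k$th interval to the symbol $(k,\pm)$ with probability $(1\pm g_k(x)/\sqrt2)/2$. Let $\pi$ be the law of a symbol, and $\pi_0$ the uniform law on the $2K$ symbols. For a raw sample, $\|\pi-\pi_0\|_2^2=100/(mK)$. For a sample drawn from $\widehat P$, we have $\|\mu\|_2\le2\|\pi-\pi_0\|_2$.

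By Theorem 1 of [DGPP16], $3200\sqrt d/\theta^2$ independent symbols from an alphabet of size $d$ suffice to distinguish $\|\pi-\pi_0\|_2^2\le\theta^2/(2d)$ from $\|\pi-\pi_0\|_2^2\ge\theta^2/d$ with probability $3/4$. We take $d=2K$ and $\theta^2\asymp\sqrt K/m$, which tends to zero since $\beta>1/4$. A majority vote over a fixed number of blocks then gives a test that accepts a raw sample with probability at least $0.99$. It accepts a simulated sample with conditional probability at most $0.01$ whenever
$$\|\mu\|_2>A:=Cm^{-1/2}K^{-1/4}.$$

A raw sample passes both tests with probability at least $0.97$. The simulated sample thus passes both with probability at least $0.67$. Consequently,
$$\mathbb P\big(\langle\sigma,\mu\rangle\ge2/\sqrt m,\ \|\mu\|_2\le A\big)\ge1/2.$$
Apply Lemma 3 with $t=\mu\mathbf 1_{\|\mu\|_2\le A}$ and $z=0$. Since $\mathbb E|\langle\sigma',t\rangle|\le A$,
$$\frac1{\sqrt m}\le\mathbb E|\langle\sigma,t\rangle|\le A\big(1+\sqrt{2K}\,\zeta\big)\lesssim\frac1{\sqrt m\,K^{1/4}}\Big(1+\sqrt{\frac N{mK}}\Big).$$
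As $K$ is large, this forces $mK^{3/2}\lesssim N$, that is, $m\lesssim N^{4\beta/(4\beta+3)}$. ∎
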